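\documentclass[runningheads,11pt]{llncs}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,tabularx,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\K}{\mathsf K}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Online Pricing and Allocation from Censored Sales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
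We study a seller who stocks $m$ supply nodes, prices $n$ demand classes, fulfills orders through a transportation LP, and observes only what is sold. Each class is then censored at a level that depends on the demand of the others. We show that, for a fixed number of classes, censoring does not change the worst-case regret exponent. The regret is $\widetilde O(\sqrt T)$ when the price response lies in a known finite-dimensional space, and $\widetilde O(T^{(\beta+k)/(2\beta+k)})$ when it is $\beta$-H\"older in $k$ prices. Both rates are optimal even with uncensored data. They hold for correlated or adversarial shocks and any compact inventory set, without concavity, a noise density, or an action that reveals demand. Censoring does change the dependence on the network: we prove a lower bound of order $n^{-2}\min\{T,2^{n/2}\sqrt T\}$ in a model whose uncensored regret is $\widetilde O(\mathrm{poly}(n)\sqrt T)$.
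\end{abstract}

\section{Introduction}
A fulfillment network records what it ships, but seldom what it could have sold. Customers who meet a stockout leave unseen. Because regions draw on shared stock, whether one of them runs out depends on orders placed elsewhere. A seller who sets prices and positions inventory is therefore also choosing which part of demand it gets to see.

Xu, Wang, Wang, and Jiang \cite{source} introduced an online model of this decision. In each round the seller chooses inventories and a price, demand arrives, and a transportation LP allocates the stock. They prove $\widetilde O(\sqrt T)$ regret for one uniform price, linear demand, and i.i.d.\ shocks, provided that the whole demand vector is observed. They identify censored observations and nonlinear demand as cases that need new tools. We determine the dependence on $T$ in both cases, and allow class-specific prices, cross-price effects, and adversarial shocks as well.

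Sales feedback creates three difficulties. Profit depends on the joint law of demand, of which each action shows a different part. That part moves with the unknown price response. Finally, the objective is non-convex, so gradient information does not locate its optimum. Overstocking does not resolve these difficulties. It may be infeasible, and an explore-then-commit policy based on it costs $T^{2/3}$.

The optimal rate survives because demand classes are substitutes in a transportation LP. Sales reveal demand sequentially: each class is observed up to a threshold computed from the classes already revealed. We expand the loss into terms that can each be measured by any action revealing the classes involved. We then show that two actions which reveal the same demand vectors also identify the price response between them, just accurately enough to share those measurements. Terms for which sharing fails are either unlikely or have a favorable sign.

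\paragraph{Main results.}
\begin{enumerate}
\item \textbf{Square-root regret from sales.} For every fixed network and every known finite-dimensional space of price responses, we obtain $\widetilde O(\sqrt T)$ regret with high probability, for arbitrary bounded shocks (Theorem~\ref{thm:main}).
\item \textbf{Optimal nonparametric rates.} The same theorem gives $\widetilde O(T^{(\beta+k)/(2\beta+k)})$ regret for $\beta$-H\"older responses to $k$ prices. This matches the lower bound for uncensored demand (Corollary~\ref{cor:rates} and Proposition~\ref{prop:holder}).
\item \textbf{An exponential cost in the number of classes.} On instances that satisfy the demand assumptions of \cite{source}, replacing demand observations by sales raises the coefficient of $\sqrt T$ from polynomial to exponential in $n$ (Theorem~\ref{thm:lower}).
\end{enumerate}
These results are statistical. Our policy is explicit, but we do not claim that it is computationally efficient.

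Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} states the model. Section~\ref{sec:alg} gives the policy, Section~\ref{sec:regret} gives the guarantees and their ingredients, and Section~\ref{sec:disc} discusses what remains open. Full proofs are in the appendix.

\section{Related Work}\label{sec:related}
Three lines of work are closest to ours. Table~\ref{tab} compares the pricing results.

\paragraph{Pricing with censored demand.}
For one product, Chen, Chao, and Shi \cite{ccs} learn prices and inventories from sales. Chen, Wang, and Zhou \cite{cwz} obtain $\widetilde O(\sqrt T)$ regret for concave rewards and $\widetilde O(T^{3/5})$ for smooth non-concave rewards. Han, Ding, and Zhang \cite{hdz} treat contextual basis-function demand through an initial overstocking phase. Han et al.\ \cite{hlldz} give nonparametric contextual rates when a low demand quantile can be made visible. With exogenous adversarial inventories, Xu et al.\ \cite{xwcw} obtain $\widetilde O(\sqrt T)$ for linear demand, and Zhang, Wang, and Luo \cite{zwl} obtain $\widetilde O(T^{2/3})$ for monotone demand. All of these papers study one product with stochastic demand. They include lost-sales penalties, carryover, or contexts, which we do not model. We know of no earlier rate-optimal guarantee for joint pricing and allocation from the sales of a transportation network.

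\paragraph{Inventory learning and network flows.}
Without pricing, Huh and Rusmevichientong \cite{hr} learn from sales by gradient methods, and Lugosi, Markakis, and Neu \cite{lmn} handle adversarial censored demand. Jiang, Sun, and Shen \cite{jss} observe that censored network data need not identify the joint demand law. The substitution properties of flows that we use go back to Shapley \cite{shapley} and to Gale and Politof \cite{gp}.

\paragraph{Information ratios and lower bounds.}
Our policy is a version of exploration by optimization \cite{ls,lg}. Its analysis follows the information-ratio method \cite{rv}, the Hellinger form of that method in \cite{frss}, and the use of posterior updates in \cite{xz}. We claim no novelty for this reduction. Our contribution is the inequality that it requires, Proposition~\ref{prop:dec}. The exponential lower bound embeds in a network a parity construction of the kind used for combinatorial bandits \cite{sjr,chw}. The H\"older lower bound is the usual bump construction, as in \cite{wcs}.

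\begin{table}[t]
\centering\scriptsize
\caption{Closest pricing results. Dimensions are fixed and logarithms are omitted.}\label{tab}
\begin{tabularx}{\linewidth}{lllXX}
\toprule
Work & Supply & Feedback & Demand & Regret\\
\midrule
\cite{source} & network & demand & linear, one price, i.i.d. & $\sqrt T$\\
\cite{cwz} & one product & sales & smooth, i.i.d. & $\sqrt T$ if concave, else $T^{3/5}$\\
\cite{hdz} & one product & sales & basis functions, contexts, i.i.d. & $\sqrt T$ if strongly concave, else $T^{2/3}$\\
\cite{xwcw} & one product, exogenous & sales & linear, uncensored at the top price, i.i.d. & $\sqrt T$\\
\textbf{This paper} & network & sales & basis functions or H\"older, $k$ prices, arbitrary shocks & $\sqrt T$ or $T^{(\beta+k)/(2\beta+k)}$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Problem Setup}\label{sec:setup}
We use the allocation model of \cite{source}, with sales feedback and a wider class of demands.

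\subsection{Model and regret criterion}
An action is $x=(I,p)\in\cI\times\cP$. The known sets $\cI\subseteq\{I\in\R_+^m:\|I\|_1\le1\}$ and $\cP\subseteq[0,1]^n$ are non-empty and compact. A uniform price is the case $p_1=\dots=p_n$. Inventory costs $\gamma\in[0,1]^m$ and fulfillment costs $C_{ij}\ge0$ are known. The bounds by one only fix the units. The loss at a demand vector $D$ is
\begin{equation}\label{eq:lp}
\ell_x(D)=\langle\gamma,I\rangle+\min_{X\ge0}\Bigl\{\sum_{i,j}(C_{ij}-p_j)X_{ij}:\ \sum_iX_{ij}\le D_j,\ \sum_jX_{ij}\le I_i\Bigr\}\in[-1,1].
\end{equation}
Fulfillment uses the lexicographically smallest optimal $X$. The \emph{sales vector} $y_x(D)$ has entries $y_{x,j}(D)=\sum_iX_{ij}$.

Round $t$ has a demand curve $D_t:\cP\to[0,1]^n$. For a function of price we write $D_t(x)$ for $D_t(p)$. The seller plays $x_t$ and observes only $y_{x_t}(D_t(x_t))$. For a known horizon $T\ge3$, the regret is
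\[
R_T=\sum_{t=1}^T\ell_{x_t}(D_t(x_t))-\min_{x\in\cI\times\cP}\sum_{t=1}^T\ell_x(D_t(x)).
\]
If the curves are i.i.d., let $Q(x)=\E\,\ell_x(D_1(x))$. The pseudo-regret used in \cite{source} is $\sum_t(Q(x_t)-\min Q)$. By Azuma's inequality it is at most $R_T+O(\sqrt{T\log(1/\delta)})$ with probability $1-\delta$, and its expectation is at most $\E R_T$.

\subsection{Assumptions}
\begin{assumption}[Adaptivity and continuity]\label{as:1}
The curve $D_t$ may depend on the past, but it is fixed before $x_t$ is drawn. It is $L$-Lipschitz in the sup norms, for a known $L\ge1$.
\end{assumption}

\begin{assumption}[Price response]\label{as:2}
The seller knows a partition of $\cP$ into $B$ bins, a linear space $\cV$ of functions on $\cP$ with dimension $d\ge1$, and an accuracy $\eta\in[1/T,1/12]$. For each bin there are unknown $\theta\in\cV^n$ and $N_1,\dots,N_T\in\R^n$ such that
\[
\|D_t(p)-\theta(p)-N_t\|_\infty\le\eta\qquad\text{for all $t$ and all $p$ in the bin.}
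\]
\end{assumption}

\subsection{Discussion of feedback and demand assumptions}
\paragraph{Demand.}
The linear model of \cite{source} is covered by $B=1$, $d=2$, and $\eta=1/T$. A full matrix of cross-price effects needs $d=n+1$. Bins are needed only for nonparametric responses. The shocks $N_t$ need not follow any distribution.

\paragraph{Feedback.}
The seller receives no stockout flags and no dual prices. The set $\cI$ may be so small that every action is censored. As in \cite{source}, stock does not carry over.

\subsection{A simple example of hidden dependence}
\begin{example}
Node $i\in\{1,2\}$ holds $0$ or $1/3$ units. It serves class $i$ first and sells what is left to a lower-margin class~3, whose demand is $1/3$. Let $D_1$ and $D_2$ each be uniform on $\{0,1/3\}$. If only one node is stocked, sales have the same law whether $D_1=D_2$ or $D_1+D_2=1/3$. If both are stocked, mean sales to class~3 are $1/6$ in the first case and $1/3$ in the second.
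\end{example}
Thus correcting each class separately for censoring is not enough.

\section{Algorithm: CEBO}\label{sec:alg}
\emph{Censored Exploration by Optimization} (CEBO) keeps weights on hypotheses. Each hypothesis names a candidate best action and a price response. In every round, one convex program chooses both the action distribution and the rule for updating the weights.

\paragraph{Discretization.}
Let $\cA$ be the product of an $\ell_1$ net of $\cI$ with radius $1/T$ and a sup-norm net of $\cP$ with radius $1/(LT)$. Write $\osc$ for the maximum minus the minimum of a function. In each bin, $\osc$ over the grid prices is a seminorm on $\cV$. Take an $\eta$-net of its ball of radius two, of size at most $(1+4/\eta)^d$. A \emph{hypothesis} is a pair $z=(x_z,\theta_z)$, where $x_z\in\cA$ and each coordinate of $\theta_z$ is in the net for the bin of $x_z$. The set $\cZ$ of hypotheses satisfies
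\begin{equation}\label{eq:size}
\log|\cZ|=O\bigl((m+nd)\log(LT)\bigr).
\end{equation}
Let $\Omega_z$ be the finite set of maps $D$ from grid prices to $\{0,1/T,\dots,1\}^n$ such that, for some $N\in\R^n$, we have $\|D(p)-\theta_z(p)-N\|_\infty\le3\eta$ at all grid prices in the bin of $x_z$.

\paragraph{Rounding demand without seeing it.}
Let $\lceil\cdot\rceil$ round each coordinate up to a multiple of $1/T$. Lemma~\ref{lem:sub}(b) below gives $y_x(\lceil D\rceil)\le\lceil y_x(D)\rceil\le\lceil D\rceil$. By Lemma~\ref{lem:sub}(a),
\begin{equation}\label{eq:round}
y_x(\lceil D\rceil)=y_x(\lceil y_x(D)\rceil).
\end{equation}
So the seller can compute the sales that the rounded demand would have produced.

\paragraph{The one-step program.}
Let $q$ be a positive distribution on $\cZ$. The variables are a distribution $\rho$ on $\cA$ and, for each action $x$ and observation $y$, a distribution $q^+(\cdot\mid x,y)\ge q/T$ on $\cZ$. For $D\in\Omega_z$ define
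\begin{equation}\label{eq:xi}
\Xi_q(\rho,q^+;z,D)=\sum_{x\in\cA}\rho(x)\Bigl[\ell_x(D(x))-\ell_{x_z}(D(x_z))+\frac1\lambda\Bigl(\sqrt{\frac{q(z)}{q^+(z\mid x,y_x(D(x)))}}-1\Bigr)\Bigr].
\end{equation}
In the variables $\rho$ and $w=\rho q^+$, the feasible set is a polytope. The function $\Xi_q$ is continuous and convex on it, because $\rho^{3/2}w^{-1/2}$ is convex.

\begin{algorithm}[h]
\caption{CEBO}
\begin{algorithmic}[1]
\State Set $\lambda=d^{-2}\sqrt{\log(2|\cZ|/\delta)/(BT)}$, and let $q_1$ be uniform on $\cZ$.
\For{$t=1,\dots,T$}
\State Choose $(\rho_t,q_t^+)$ to minimize $\max_{z\in\cZ,\,D\in\Omega_z}\Xi_{q_t}(\rho,q^+;z,D)$.
\State Play $x_t\sim\rho_t$ and observe the sales $y_t$.
\State Set $q_{t+1}=q_t^+(\cdot\mid x_t,y_{x_t}(\lceil y_t\rceil))$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}\label{sec:regret}
\begin{theorem}[Regret from sales]\label{thm:main}
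There is a universal constant $c_0$ with the following property. Under Assumptions~\ref{as:1} and~\ref{as:2}, with probability at least $1-\delta$, CEBO satisfies
\[
R_T\le(2n\log T)^{c_0n^2}\,d^2\Bigl(\sqrt{BT(m+nd)\log(LT/\delta)}+\eta T\Bigr).
\]
\end{theorem}

\paragraph{Proof overview.}
Consider a random demand model together with the action it recommends. Suppose that the model typically predicts a much lower loss at this action than a reference model does. We show that the two models must then predict different sales at an \emph{independently} drawn recommendation. A minimax argument turns this statement into a regret bound.

\paragraph{Constants and proof setup.}
The symbol $\lesssim$ hides a factor $(2n\log T)^{O(n^2)}$. For finitely supported laws let $H^2=H^2(P,P')=\sum_v(\sqrt{P(v)}-\sqrt{P'(v)})^2$. Expanding $P'=(\sqrt P+(\sqrt{P'}-\sqrt P))^2$ gives
\begin{equation}\label{eq:hel}
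|\E_{P'}f-\E_Pf|\le2H\sqrt{\E_Pf^2}+\|f\|_\infty H^2,\qquad P'(E)\le2P(E)+2H^2 .
\end{equation}
Here the sum defining $H^2$ may be restricted to any set that contains the support of $f$, or the event $E$. For $A\subseteq[n]$, let $D^A$ equal $D$ on $A$ and $+\infty$ elsewhere.

\begin{lemma}[Substitution]\label{lem:sub}
Fix an action and omit it from the notation. Let $D,D'\in[0,\infty]^n$.
\begin{enumerate}[label=(\alph*)]
\item If $y(D')\le D\le D'$, then $y(D)=y(D')$ and $\ell(D)=\ell(D')$.
\item If $D\le D'$ and $y_j(D)<D_j$, then $y_j(D')\le y_j(D)$.
\item Both $|\ell(D)-\ell(D')|$ and $\|y(D)-y(D')\|_\infty$ are at most $\|D-D'\|_1$, where $\infty-\infty=0$.
\item For $j\notin A$, the threshold $y_j(D^A)$ is non-increasing in $D$ and non-decreasing in $A$. Also, $y_j(D)=\min\{D_j,y_j(D^{[n]\setminus\{j\}})\}$.
\item The difference $\ell(D)-\ell(D^A)$ is non-increasing in $D$.
\end{enumerate}
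\end{lemma}
\emph{Sketch.} Decompose the difference of two optimal flows into cycles. Each cycle raises the sales of exactly one class.

\paragraph{Models and visible functions.}
From here through Proposition~\ref{prop:dec}, $\cA$ is any finite set of actions and $\eta\in[1/T,1/4]$. An \emph{$\eta$-model} $M$ consists of $\theta^M\in\cV^n$ and random vectors $N^M$ and $D^M(x)\in[0,1]^n$, $x\in\cA$, on one finite probability space, with
\[
\|D^M(x)-\theta^M(x)-N^M\|_\infty\le\eta .
\]
In particular $\osc(\theta_j^M)\le3/2$ on $\cA$. Put $Q_M(x)=\E\,\ell_x(D^M(x))$.

Fix a reference model, marked by $\circ$. Let $e_M=\theta^M-\theta^\circ$, and let $h_M(x)$ be the Hellinger distance between the laws of sales at $x$ under $M$ and under the reference. We work with residuals $V=D-\theta^\circ(x)$. The residual $V^M(x)$ is within $\eta$ of $N^M+e_M(x)$, and $V^\circ(x)$ is within $\eta$ of $N^\circ$. Reading negative demand as zero, define
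\[
G_x(V)=\ell_x(V+\theta^\circ(x)),\qquad Z^A_{x,j}(V)=y_{x,j}\bigl((V+\theta^\circ(x))^A\bigr)-\theta_j^\circ(x)\quad(j\notin A).
\]
A function of $V$ is \emph{visible at $x$} if the sales at $x$ determine it whenever $V+\theta^\circ(x)\ge0$. The loss is visible by Lemma~\ref{lem:sub}(a). By Lemma~\ref{lem:sub}(d),
\begin{equation}\label{eq:vis}
\text{if $\zeta$ is visible and $\zeta\le Z^A_{x,j}$, then $\min\{V_j,\zeta(V)\}$ is visible.}
\end{equation}

\paragraph{Anchors and cells.}
Let $\kappa=2n+1$ and $r_0=4\eta(3\kappa)^n$, so that $r_0\lesssim\eta$. We assume $16r_0<1$, since Proposition~\ref{prop:dec} is trivial otherwise. The \emph{scales} are $r=r_0,2r_0,4r_0,\dots$, ending at the first with $16r\ge1$. The following objects depend on a scale $r$.

An \emph{anchor} is a pair $(J,u)$ with $J\subseteq[n]$ and $u\in(r\mathbb Z)^J$. The \emph{slack} of $j\in J$ given $A\subseteq J\setminus\{j\}$ is $Z^A_{x,j}(u)-u_j$. An action $x$ \emph{opens} $(J,u)$ if $u+\theta^\circ(x)\ge0$ on $J$ and $J$ can be ordered so that each class has slack at least $r$ given its predecessors. Then $u_j+\theta_j^\circ(x)\in[0,1]$, so only $O(1/r)$ values of each $u_j$ occur in opened anchors.

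If $x$ opens $(J,u)$, order $J$ greedily, taking a class of largest slack at each step and breaking ties by index. The resulting slacks $s_1,s_2,\dots$ lie in $[r,1]$. Indeed, by Lemma~\ref{lem:sub}(d), the first unchosen class of a valid order always has slack at least $r$. Round $s_i$ down to $\bar s_i\in\{r,2r,4r,\dots\}$. The greedy order and the vector $\bar s$ form the \emph{type} of $x$ at the anchor.

A \emph{cell} $c$ is an anchor together with a type. Its group $\cG_c$ is the set of actions that open the anchor with that type. We keep only non-empty groups, and write $c\ni j$ if $j\in J$. Finally, let
\[
\K_i(J,u)=\{V:\|V_J+5r\1-u\|_\infty<ir\},\qquad\mu_c=\Prob(N^\circ\in\K_3(J,u)).
\]
Each anchor has at most $n!(1+\log_2T)^n$ types. For fixed $J$, a point lies in at most $6^n$ of the cubes $\K_3$. Hence $\sum_c\mu_c\lesssim1$.

\begin{lemma}[Local expansion]\label{lem:exp}
For each action $x$, scale $r$, and non-empty $J$, there is a function $F^r_{x,J}$ of $V_J$ with $|F^r_{x,J}|\lesssim r$ and Lipschitz constant $\lesssim1$. Whenever $V+\theta^\circ(x)\ge0$, these functions satisfy:
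\begin{enumerate}[label=(\alph*)]
\item $|G_x(V)-G_x(V^\emptyset)-\sum_r\sum_JF^r_{x,J}(V)|\lesssim\eta$;
\item $F^r_{x,J}(V)=0$ if $V\in\K_1(J,u)$ and $x$ does not open $(J,u)$;
\item $\sum_{J\not\subseteq A}F^r_{x,J}(V)\ge0$ for every $A\subseteq[n]$.
\end{enumerate}
Moreover, if $x$ opens $(J,u)$, every function of $V_J$ that vanishes outside $\{V_J\le u\}$ is visible at $x$.
\end{lemma}
\emph{Sketch.} Apply inclusion--exclusion around infinite demand, and take differences between consecutive scales.

\begin{lemma}[Identification on overlaps]\label{lem:id}
For every scale, model $M$, class $j$, and pair of actions $x,x'$,
\[
\bigl(e_{M,j}(x)-e_{M,j}(x')\bigr)^2\sum_{c\ni j:\ x,x'\in\cG_c}\mu_c\ \lesssim\ h_M(x)^2+h_M(x')^2+\eta^2 .
\]
\end{lemma}
\emph{Sketch.} We build test functions that are visible at both actions. The $k$th test detects a shift of the $k$th class, up to errors from earlier classes, so the inequalities form a triangular system.

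Now let $\rho$ be a distribution with full support on $\cA$. Write $\pi_c=\rho(\cG_c)$, and let $\E_c$ average over independent $x,x'\sim\rho(\cdot\mid\cG_c)$.

\begin{lemma}[Windows]\label{lem:win}
Let $\Delta\ge\eta$. For every scale $r$ and class $j$, there are a pseudometric $\dist_j$ on $\cA$ and a partition of $\cA$ into \emph{$j$-windows} of diameter at most $r/2$, such that:
\begin{enumerate}[label=(\alph*)]
\item $|e_{M,j}(x)-e_{M,j}(x')|\le\dist_j(x,x')$ for every model with $\E_\rho h_M^2\le\Delta^2$;
\item $\sum_{c\ni j}\mu_c\pi_c\,\E_c\dist_j(x,x')\lesssim d\Delta$;
\item $\sum_{c\ni j}\mu_c\,\rho(\cG_c\setminus W_{c,j})\lesssim d^2\Delta/r$, where $W_{c,j}$ is a $j$-window of largest mass in $\cG_c$.
\end{enumerate}
\end{lemma}
\emph{Sketch.} Lemma~\ref{lem:id} confines all the errors $e_{M,j}$ to one small ball in a $d$-dimensional space. A randomly shifted grid then gives windows that do not depend on $M$.

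\begin{proposition}[Decoupling under censoring]\label{prop:dec}
Let $\nu$ be a finitely supported law of pairs $(M,x)$ of an $\eta$-model and an action. Let $x'$ be an independent copy of $x$. For every reference $\eta$-model,
\[
\E\bigl[Q_\circ(x)-Q_M(x)\bigr]\ \lesssim\ d^2\Bigl(\sqrt{\E\,h_M(x')^2}+\eta\Bigr).
\]
\end{proposition}
\emph{Sketch.} Each local term at $x$ is measured at actions with the same type and windows. Terms without enough such actions are controlled by Lemmas~\ref{lem:exp}(c) and~\ref{lem:win}(c).

\paragraph{Proof roadmap for Theorem~\ref{thm:main}.}
By the minimax theorem, it suffices to bound \eqref{eq:xi} against a known prior. Posterior sampling and Proposition~\ref{prop:dec} do so. The weight terms then telescope over time.

For the next statement, \emph{$k$ prices} means that the seller chooses a point in a box in $[0,1]^k$, and each class pays a fixed coordinate of that point.

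\begin{corollary}[Rates]\label{cor:rates}
Fix the network and suppose that Assumption~\ref{as:1} holds. With high probability:
\begin{enumerate}[label=(\roman*)]
\item If $D_t(p)=\theta(p)+N_t$ with $\theta\in\cV^n$, then $R_T=\widetilde O(\sqrt T)$.
\item If $D_t(p)=\theta(p)+N_t$, there are $k$ prices, and $\theta$ lies in a known $\beta$-H\"older ball with $\beta\ge1$, then $R_T=\widetilde O(T^{(\beta+k)/(2\beta+k)})$.
\item With $k$ prices and no further assumption on the curves, $R_T=\widetilde O(T^{(k+1)/(k+2)})$.
\end{enumerate}
\end{corollary}

\paragraph{Minimax optimality in $T$.}
Rate (i) matches the $\Omega(\sqrt T)$ lower bound of \cite{source}, which holds for $m=n=1$ and uncensored linear demand. The next bound shows that (ii) is optimal. Its case $\beta=1$ covers (iii).

\begin{proposition}\label{prop:holder}
Fix $k\ge1$, $\beta\ge1$, and a sufficiently large H\"older radius. There is a network with $m=n=k$ on which every policy has worst-case expected pseudo-regret $\Omega(T^{(\beta+k)/(2\beta+k)})$ in setting (ii), even with i.i.d.\ shocks and uncensored demand.
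\end{proposition}

\paragraph{Dependence on $m$ and $n$.}
Theorem~\ref{thm:main} is polynomial in $m$ and $d$, but not in $n$. With uncensored linear demand, the bound in \cite{source} is polynomial in $m$ and $n$ for every compact inventory set. No such bound is possible from sales.

\begin{theorem}[Exponential cost of censoring]\label{thm:lower}
There is a universal $c_1>0$ such that the following holds for every $n\ge9$ with $n\equiv1\pmod4$. There are a network with $m=n-1$, a uniform price, a finite inventory set, and a known linear, decreasing mean demand. For every $T$ and every policy that observes sales, some law of bounded, mean-zero, i.i.d.\ shocks with non-negative demand gives expected pseudo-regret at least
\[
c_1n^{-2}\min\{T,\ 2^{n/2}\sqrt T\}.
\]
\end{theorem}
\emph{Proof idea.} The seller stocks half of the nodes, and leftovers go to a common clearance market. A bias in the parity of the demands at one set of nodes raises its clearance revenue. Stocking any other set reveals nothing about that bias.

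\section{Discussion and Conclusion}\label{sec:disc}
For a fixed transportation network, sales support the same worst-case regret exponents as full demand observations, for both parametric and smooth price responses. The cost of censoring appears in the dependence on the number of classes.

That dependence is not settled exactly. The factor in Theorem~\ref{thm:main} is $(n\log T)^{O(n^2)}$, while the lower bound is about $2^{n/2}$. The lower bound also uses a non-convex inventory set, and we do not know whether a convex set with one price admits $\mathrm{poly}(m,n)\sqrt T$ regret. A practical algorithm, inventory carryover, and penalties for unobserved lost sales also remain to be treated.

\appendix
\section{Proof Details}
The proofs follow the order of Section~\ref{sec:regret}: the four lemmas, the decoupling inequality, the regret bounds, and the lower bounds.

\subsection{Proof of Lemma~\ref{lem:sub}}
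Add a hub $o$, arcs $o\to i$ of capacity $I_i$, and arcs $j\to o$ of capacity $D_j$. Allocations are then circulations. Give each one the vector cost $(\sum(C_{ij}-p_j)X_{ij},X_{11},\dots,X_{mn})$, ordered lexicographically. The selected allocation is the unique minimizer of this linear cost. In (a), the minimizer for $D'$ remains feasible for $D$, which proves the claim.

Let $D\le D'$, with selected allocations $X$ and $X'$. Write $X'-X$ as a sum of flows around simple cycles, each of which moves its arcs in the same direction as $X'-X$. Adding any part of this sum to $X$ gives a circulation that lies between $X$ and $X'$ on every arc, and is therefore feasible for $D'$. In particular any one cycle can be removed from $X'$, so every cycle has negative cost. By optimality of $X$, no small multiple of a cycle can be added to $X$ under $D$. Hence each cycle raises an arc $j\to o$ with $y_j(D)=D_j$. A simple cycle raises at most one arc into $o$.

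It follows that $y_j(D')>y_j(D)$ only if $y_j(D)=D_j$, which is (b). Also, the total amount on the cycles is $\sum_j(y_j(D')-y_j(D))^+\le\|D'-D\|_1$, and this bounds the change on any arc. For the loss, $\ell$ is non-increasing, and deleting a unit of flow raises it by at most one. This proves (c) for ordered vectors. The general case follows by passing through $D\wedge D'$.

The monotonicity in (d) follows from (b), since sales are always below an infinite demand. If $y_j(D^{[n]\setminus\{j\}})\le D_j$, the identity in (d) follows from (a). Otherwise (b) forces $y_j(D)=D_j$.

For (e), take any $D,D'$, and decompose as above for the pair $D\wedge D'\le D\vee D'$. Starting from the optimum for $D\wedge D'$, add the cycles that raise a class with $D_j\ge D'_j$. The result is feasible for $D$. Adding the other cycles instead gives a circulation feasible for $D'$. Thus
\[
\ell(D)+\ell(D')\le\ell(D\vee D')+\ell(D\wedge D').
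\]
Now let $D\le D'$ and apply this to $D'$ and $D^A$. Their join is $D'^A$ and their meet is at least $D$. Hence $\ell(D')+\ell(D^A)\le\ell(D'^A)+\ell(D)$. \qed

\subsection{Proof of Lemma~\ref{lem:exp}}
Define
\[
G_{x,J}(V)=\sum_{A\subseteq J}(-1)^{|J\setminus A|}G_x(V^A),\qquad
F^r_{x,J}(V)=G_{x,J}(V+8r\1)-G_{x,J}(V+16r\1).
\]
By Lemma~\ref{lem:sub}(c), $G_{x,J}$ is $n2^n$-Lipschitz in the sup norm, which gives both size bounds. M\"obius inversion gives $\sum_{J\subseteq A}G_{x,J}(V)=G_x(V^A)$. So (c) follows from Lemma~\ref{lem:sub}(e). The sum in (a) telescopes to $G_x(V+8r_0\1)-G_x(V^\emptyset)$, because demands of at least one act as infinite demands. This proves (a).

For (b), note that $V\in\K_1(J,u)$ gives $u\ge V_J$, so the non-negativity condition for opening holds. Since $x$ does not open the anchor, there is $A\subsetneq J$ such that every $j\in J\setminus A$ has slack below $r$ given $A$. Let $V'$ be $V+8r\1$ or $V+16r\1$, so that $V'_J\ge u+r\1$. For $A'\subseteq J$ and $j\in J\setminus A$,
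\[
Z_{x,j}^{A'\cap A}(V')\le Z^A_{x,j}(u)<u_j+r\le V'_j .
\]
Lemma~\ref{lem:sub}(a) gives $G_x(V'^{A'})=G_x(V'^{A'\cap A})$. The alternating sum $G_{x,J}(V')$ therefore vanishes.

For the last claim, follow an order that opens the anchor. Suppose the predecessors $A$ of $j$ have been found to satisfy $V_A\le u_A$. Then $Z^A_{x,j}(V)\ge u_j+r$. By Lemma~\ref{lem:sub}(d), sales show whether $V_j\le u_j$, and give $V_j$ if so. \qed

\subsection{Proof of Lemma~\ref{lem:id}}
There are $\lesssim1$ ordered subsets of $[n]$, so we may fix $J$ and the greedy order. Relabel the order as $1,\dots,|J|$. Let $\cC$ be the finite set of cells with this order whose groups contain both $x$ and $x'$, and assume it is non-empty. Put $\tau=e_M(x')-e_M(x)$ and $h=h_M(x)+h_M(x')$. Note that $\|\tau\|_\infty\le3$.

\paragraph{Step 1: a lower bound on thresholds.}
Let an action open $(J,u)$ with greedy slacks $s_i$. We claim that, for all $V$ and $k\in J$,
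\begin{equation}\label{eq:cone}
Z_k^{[k-1]}(V)\ge u_k+s_k-\sum_{i<k}\min\{(V_i-u_i)^+,ns_i\}.
\end{equation}
Translate coordinates so that $\theta^\circ$ is zero at this action. By monotonicity we may assume $V_J\ge u$.

Fix $i<k$. The greedy choice gives $y_l(u^{[i-1]})\le u_l+s_i$ for every $l\ge i$ in $J$. By Lemma~\ref{lem:sub}(a), lowering the coordinates $i<l<k$ of $u^{[i-1]}$ from $\infty$ to $u_l+s_i$ does not change sales. By Lemma~\ref{lem:sub}(c), lowering them further to $u_l$ changes $y_i$ by at most $(n-1)s_i$. With Lemma~\ref{lem:sub}(d) we get
\[
y_i(V^{[k-1]})\le y_i(u^{[k-1]\setminus\{i\}})\le u_i+ns_i .
\]
So capping each $V_i$, $i<k$, at $u_i+ns_i$ leaves $y(V^{[k-1]})$ unchanged. Comparing the capped vector with $u^{[k-1]}$ by Lemma~\ref{lem:sub}(c) proves \eqref{eq:cone}.

\paragraph{Step 2: tests visible at both actions.}
For $c\in\cC$ with anchor $(J,u)$ and rounded slacks $\bar s$, define recursively
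\[
\zeta_{c,k}(V)=u_k+\bar s_k-2n\sum_{i<k}(\bar s_i-\psi_{c,i}(V))^+,\qquad\psi_{c,k}(V)=(\zeta_{c,k}(V)-V_k)^+ .
\]
Since $\zeta_{c,i}\le u_i+\bar s_i$, we have $(\bar s_i-\psi_{c,i})^+\ge\min\{\bar s_i,(V_i-u_i)^+\}$. Also $\bar s_i\le s_i<2\bar s_i$. So \eqref{eq:cone} gives $\zeta_{c,k}\le Z_k^{[k-1]}$ at both $x$ and $x'$. For any fixed vector $w\ge0$ it follows that
\[
\zeta_{c,k}(V+w)-w_k\le Z_k^{[k-1]}(V).
\]
By \eqref{eq:vis} and induction on $k$, the function $V\mapsto\psi_{c,k}(V+w)$ is visible at both actions. It is at most one when demand is non-negative. Another induction shows that $\psi_{c,k}(V)\ge\bar s_k>0$ when $V_J\le u$.

Set $\zeta_k=\max_{c\in\cC}\zeta_{c,k}$ and $\xi_k(V)=\zeta_k(V)-V_k$, so that $\xi_k^+=\max_c\psi_{c,k}$. For two points $S,S'$, let $E_i$ be the condition $\max\{\xi_i(S),\xi_i(S')\}>0$. Then
\begin{equation}\label{eq:tri}
|\zeta_k(S)-\zeta_k(S')|\le\sum_{i<k}\kappa^{k-i}|S_i-S_i'|\,\1_{E_i}.
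\end{equation}
To see this, fix $c$ and let $g_k=2n\sum_{i<k}|\psi_{c,i}(S)-\psi_{c,i}(S')|$. This bounds the change in $\zeta_{c,k}$. It satisfies $g_1=0$ and $g_{k+1}\le\kappa g_k+2n|S_k-S_k'|\1_{E_k}$. Solving the recursion and taking the maximum over $c$ gives \eqref{eq:tri}.

\paragraph{Step 3: a shift that absorbs the approximation error.}
Let $\varsigma_k\in\{\pm1\}$ be the sign of $\tau_k$, and set $\omega_k=4\eta(3\kappa)^k\varsigma_k$, so that $|\omega_k|\le r_0$. Write $\omega=\omega^+-\omega^-$ with $\omega^\pm\ge0$. On the coordinates in $J$, define
\[
S=V^M(x)+\omega^+,\quad S'=V^M(x')+\omega^-,\quad S_\circ=V^\circ(x)+\omega^+,\quad S_\circ'=V^\circ(x')+\omega^-.
\]
The difference $S_\circ-S_\circ'$ is within $2\eta$ of $\omega$, and $2\eta\le|\omega_i|/18$. Also $\sum_{i<k}\kappa^{k-i}|\omega_i|\le|\omega_k|/2$. So \eqref{eq:tri} gives, pointwise,
\begin{equation}\label{eq:ref}
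\varsigma_k\bigl(\xi_k(S_\circ)-\xi_k(S_\circ')\bigr)\le|\omega_k|\bigl(\tfrac{19}{36}-1+\tfrac1{18}\bigr)<0 .
\end{equation}
The difference $S'-S$ is within $2r_0$ of $\tau$. With $E_i$ now referring to this pair,
\begin{equation}\label{eq:alt}
\varsigma_k\bigl(\xi_k(S)-\xi_k(S')\bigr)\ge|\tau_k|-\epsilon_k,\qquad
\epsilon_k:=2r_0+\sum_{i<k}\kappa^{k-i}(|\tau_i|+2r_0)\1_{E_i}.
\end{equation}

\paragraph{Step 4: the triangular system.}
Let $f_k=(|\tau_k|+\xi_k)\1\{\xi_k>0\}$, a non-decreasing function of $\xi_k$. We claim that
\begin{equation}\label{eq:jump}
\varsigma_k(f_k(S)-f_k(S'))\ge(|\tau_k|-2\epsilon_k)\1_{E_k}.
\end{equation}
Both sides vanish outside $E_k$. On $E_k$, suppose first that the left side of \eqref{eq:alt} is non-negative. Then the left side of \eqref{eq:jump} equals it if both values of $\xi_k$ are positive, and is at least $|\tau_k|$ otherwise. If the left side of \eqref{eq:alt} is negative, then $\epsilon_k>|\tau_k|$. In that case the left side of \eqref{eq:jump} is at least $-|\tau_k|-(\epsilon_k-|\tau_k|)=-\epsilon_k\ge|\tau_k|-2\epsilon_k$.

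Let $\alpha_k=\Prob(E_k)$. By Step 2, $f_k(S)$ and $f_k(S')$ are functions of the sales at $x$ and at $x'$. They lie in $[0,4]$ and vanish outside $E_k$. By \eqref{eq:ref}, $\varsigma_k(f_k(S_\circ)-f_k(S_\circ'))\le0$. Hence \eqref{eq:hel} bounds the mean of the left side of \eqref{eq:jump} by $8h\sqrt{\alpha_k}+4h^2$. Using $\Prob(E_i\cap E_k)\le\sqrt{\alpha_i\alpha_k}$, we obtain
\[
|\tau_k|\alpha_k\le2\sum_{i<k}\kappa^{k-i}|\tau_i|\sqrt{\alpha_i\alpha_k}+(4\kappa^nr_0+8h)\sqrt{\alpha_k}+4h^2 .
\]
Put $a_k=|\tau_k|\sqrt{\alpha_k}$. If $\sqrt{\alpha_k}\le h$, then $a_k\le3h$. Otherwise divide by $\sqrt{\alpha_k}$. In both cases
\[
a_k\le2\sum_{i<k}\kappa^{k-i}a_i+4\kappa^nr_0+12h .
\]
By induction, $a_k\le(3\kappa)^k(4\kappa^nr_0+12h)\lesssim h+\eta$.

Finally, if $N^\circ\in\K_3(J,u)$ for a cell in $\cC$, then $S_\circ\le u$, so $\xi_k(S_\circ)>0$. By \eqref{eq:hel},
\[
\sum_{c\in\cC}\mu_c\le6^n\,\Prob(\xi_k(S_\circ)>0)\le2\cdot6^n(\alpha_k+h^2).
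\]
Multiplying by $\tau_k^2\le9$ proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:win}}
Restrict $\cV$ to $\cA$ and work modulo constants. On this space define the norm
\[
\|e\|=\Delta\osc(e)+\sum_{c\ni j}\mu_c\pi_c\,\E_c|e(x)-e(x')| .
\]
By Cauchy--Schwarz, the sum is at most
\[
\Bigl(\sum_c\mu_c\Bigr)^{1/2}\Bigl(\E_{x,x'\sim\rho}\Bigl[(e(x)-e(x'))^2\sum_{c\ni j:\,x,x'\in\cG_c}\mu_c\Bigr]\Bigr)^{1/2}.
\]
So Lemma~\ref{lem:id} gives a number $\epsilon\lesssim\Delta$ such that $\|e_{M,j}\|\le\epsilon$ whenever $\E_\rho h_M^2\le\Delta^2$.

Auerbach's lemma says that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Take such a basis $(b_i)$, with at most $d$ elements, and put
\[
\dist_j(x,x')=\epsilon\sum_i|b_i(x)-b_i(x')| .
\]
Part (a) holds because the coordinates of $e_{M,j}$ are at most $\epsilon$ in absolute value. Part (b) holds because $\|b_i\|=1$.

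Partition the points $(\epsilon b_i(x))_i$ by a uniformly shifted grid of side $r/(2d)$. The parts have diameter at most $r/2$, and $x,x'$ are separated with probability at most $2d\dist_j(x,x')/r$. By (b), some shift satisfies
\[
\sum_{c\ni j}\mu_c\pi_c\,\E_c\1\{x,x'\text{ are separated}\}\lesssim d^2\Delta/r .
\]
Two independent draws from $\cG_c$ share a window with probability at most $\rho(W_{c,j}\mid\cG_c)$. This gives (c). \qed

\subsection{Proof of Proposition~\ref{prop:dec}}
Let $\rho$ be the law of $x$, and restrict $\cA$ to its support. In Steps 1--4 we assume that every model in the support of $\nu$ has $\E_\rho h_M^2\le\Delta^2$, where $\Delta\ge\eta$. We prove
\begin{equation}\label{eq:unif}
\E[Q_\circ(x)-Q_M(x)]\lesssim d^2\Delta .
\end{equation}
We may assume $\Delta\le1$. The term $G_x(V^\emptyset)$ in Lemma~\ref{lem:exp}(a) does not depend on $V$, and there are $O(\log T)$ scales. So it suffices to fix $r$ and bound the difference of the means of $\sum_JF_{x,J}$, where $F=F^r$.

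\paragraph{Step 1: refining cells by windows.}
Call $x\in\cG_c$ an \emph{outlier} of $c$ if $x\notin W_{c,j}$ for some class $j$ of $c$. Let $O_c$ be the set of outliers. By Lemma~\ref{lem:win}(c),
\begin{equation}\label{eq:out}
\sum_c\mu_c\,\rho(O_c)\lesssim d^2\Delta/r .
\end{equation}
Let $\cW_j(J,u)$ be the list of windows $W_{c,j}$ over all cells $c$ on anchors $(J',u_{J'})$ with $j\in J'\subseteq J$. Say that $x$ \emph{trusts} $(J,u)$ if it opens this anchor in some order $j_1,j_2,\dots$ with the following property: for each $i$, the $j_i$-window of $x$ is in the list $\cW_{j_i}$ of the anchor restricted to $\{j_1,\dots,j_i\}$. Every action trusts the empty anchor. For fixed $x$ and $u\in(r\mathbb Z)^n$, the anchors $(J,u_J)$ have three properties.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item Trusted sets are closed under union. Concatenate the two orders and omit repeats. Slacks and lists only grow with the set of predecessors.
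\item Deleting the last class from a non-empty trusted set leaves a trusted set.
\item If $J$ is opened but not trusted, then $x$ is an outlier of a cell on $(J',u_{J'})$ for some $J'\subseteq J$. Otherwise the cells of $x$ on the initial segments of an opening order would certify trust.
\end{enumerate}

Partition the actions that trust $(J,u)$ according to their type and their windows for all $j\in J$. Call the parts \emph{teams}. For a team $a$, define $\cG_a,\pi_a,\mu_a,\E_a$ as for cells. Each window of a team is in the corresponding list $\cW_j(J,u)$, which has at most $2^nn!(1+\log_2T)^n$ entries. So each anchor has $\lesssim1$ teams, and $\sum_a\mu_a\lesssim1$. A team is \emph{common} if $\pi_a\ge\Delta$, and \emph{rare} otherwise. The team on the empty anchor is common. None of these definitions depends on $M$.

\paragraph{Step 2: bounding probabilities under $M$.}
For a team $a$ on $(J,u)$ and $x'\in\cG_a$, let $h_{M,a}(x')^2$ be the Hellinger sum between the laws of $V^M_J(x')$ and $V_J^\circ(x')$, restricted to $\K_2(J,u)$. For fixed $x'$ and $J$, these cubes overlap at most $4^n$ times. By the last claim of Lemma~\ref{lem:exp}, the sales at $x'$ show whether $V_J$ lies in their union, and give $V_J$ if so. Data processing therefore yields
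\begin{equation}\label{eq:sumh}
\sum_a\bar h_{M,a}^2\lesssim\Delta^2,\qquad\text{where }\bar h_{M,a}^2:=\sum_{x'\in\cG_a}\rho(x')h_{M,a}(x')^2 .
\end{equation}
For $x,x'\in\cG_a$, Lemma~\ref{lem:win}(a) gives $\|V_J^M(x)-V_J^M(x')\|_\infty\le r/2+2\eta\le r$. With \eqref{eq:hel},
\begin{equation}\label{eq:mass}
\Prob(V^M(x)\in\K_1)\le\Prob(V^M(x')\in\K_2)\le2\mu_a+2h_{M,a}(x')^2 .
\end{equation}

Consider two experiments. In both, draw $(M,x)\sim\nu$. Under $\Prob_1$ let $V=V^M(x)$, and under $\Prob_\circ$ let $V=V^\circ(x)$. Then round each coordinate of $V+5r\1$, independently and without bias, to an adjacent point of $r\mathbb Z$. Call the result $U$. Given $V$, the probability that $U_J=u$ is
\[
\chi_{J,u}(V)=\prod_{j\in J}(1-|V_j+5r-u_j|/r)^+,
\]
which vanishes outside $\K_1(J,u)$. A team or cell on $(J,u)$ is \emph{hit} if $U_J=u$ and $x$ is in its group. Average \eqref{eq:mass} over $x'\in\cG_a$ and use \eqref{eq:sumh}. For any fixed sets $\cB_a\subseteq\cA$, this gives
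\begin{equation}\label{eq:transfer}
\Prob_1(\text{a common team $a$ is hit and }x\in\cB_a)\le\E\sum_{a\text{ common}}\1\{x\in\cB_a\}\Bigl(2\mu_a+\frac{2\bar h_{M,a}^2}{\Delta}\Bigr)\lesssim\sum_a\mu_a\rho(\cB_a)+\Delta .
\end{equation}

Split $\sum_JF_{x,J}(V)=\Sigma_{\rm com}+\Sigma_{\rm rest}$, where $\Sigma_{\rm com}$ contains those $J$ for which a common team on $(J,U_J)$ is hit.

\paragraph{Step 3: common teams.}
Given $(M,x,V)$, the mean of $\Sigma_{\rm com}$ is the sum of $f(V):=\chi_{J,u}(V)F_{x,J}(V)$ over the common teams $a$ that contain $x$, where $(J,u)$ is the anchor of $a$. Each such $f$ is supported in $\K_1$, has $|f|\lesssim r$, and has Lipschitz constant $\lesssim1$. For fixed $M$ and $x,x'\in\cG_a$, write $h=h_{M,a}(x')$. By \eqref{eq:hel} and \eqref{eq:mass},
\begin{align*}
|\E f(V^\circ(x))-\E f(V^\circ(x'))|&\lesssim\eta\mu_a,\\
|\E f(V^\circ(x'))-\E f(V^M(x'))|&\lesssim r(h\sqrt{\mu_a}+h^2),\\
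|\E f(V^M(x'))-\E f(V^M(x))|&\lesssim\Bigl(\eta+\sum_{j\in J}\dist_j(x,x')\Bigr)(\mu_a+h^2).
\end{align*}
Add these bounds, use $\eta,\dist_j\le r\le1$, and average over $x'\sim\rho(\cdot\mid\cG_a)$. Summing over common teams gives
\[
\E_\circ\Sigma_{\rm com}-\E_1\Sigma_{\rm com}\lesssim\E\sum_a\1\{x\in\cG_a\}\Bigl(\bar h_{M,a}\sqrt{\frac{\mu_a}{\pi_a}}+\frac{\bar h_{M,a}^2}{\pi_a}+\eta\mu_a\Bigr)+\sum_j\sum_{a\ni j}\mu_a\pi_a\E_a\dist_j .
\]
By Cauchy--Schwarz, the first term is at most $(\E\sum_a\bar h_{M,a}^2)^{1/2}(\sum_a\mu_a)^{1/2}\lesssim\Delta$. The second is $\lesssim\Delta$ because $\pi_a\ge\Delta$, and the third is $\lesssim\eta$.

For the last term, the teams inside a cell $c$ are disjoint. The triangle inequality through an independent draw from $\cG_c$ gives $\sum_{a\subseteq c}\pi_a\E_a\dist_j\le2\pi_c\E_c\dist_j$. By Lemma~\ref{lem:win}(b), the whole expression is $\lesssim d\Delta$.

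\paragraph{Step 4: the remaining terms.}
Let $J^*$ be the largest set that $x$ trusts at $U$, which exists by (T1). Define three events:
\begin{itemize}
\item $\mathsf R$: a rare team is hit;
\item $\mathsf O$: a cell $c$ is hit and $x\in O_c$;
\item $\mathsf O^*$: a cell $c$ whose classes all lie in $J^*$ is hit and $x\in O_c$.
\end{itemize}
By Lemma~\ref{lem:exp}(b), a non-zero term of $\Sigma_{\rm rest}$ has an opened anchor. Either that anchor is trusted and $\mathsf R$ occurs, or (T3) applies. All terms with $J\not\subseteq J^*$ belong to $\Sigma_{\rm rest}$, and their sum is non-negative by Lemma~\ref{lem:exp}(c). Hence, pointwise,
\begin{equation}\label{eq:rest}
\Sigma_{\rm rest}\lesssim r\,\1_{\mathsf R\cup\mathsf O},\qquad-\Sigma_{\rm rest}\lesssim r\,\1_{\mathsf R\cup\mathsf O^*}.
\end{equation}
Under the reference, $\Prob_\circ(\mathsf R)\le\Delta\sum_a\mu_a\lesssim\Delta$. Also $\Prob_\circ(\mathsf O)\lesssim d^2\Delta/r$ by \eqref{eq:out}.

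If $\mathsf R$ occurs, choose a rare team that is hit and has the fewest classes. By (T2), deleting one class gives a team $a$ that is hit and common. Let $\cB_a$ be the union of the rare teams on anchors that extend the anchor of $a$ by one class. There are $\lesssim1/r$ such teams, so $\rho(\cB_a)\lesssim\Delta/r$. Now \eqref{eq:transfer} gives $\Prob_1(\mathsf R)\lesssim\Delta/r$.

If $\mathsf O^*$ occurs and $\mathsf R$ does not, the team $a$ of $x$ on $(J^*,U_{J^*})$ is hit and common. This time let $\cB_a$ be the union of $O_c$ over the cells on restrictions of the anchor of $a$, so that $x\in\cB_a$. By bounded overlap of the cubes, the sum of $\mu_a$ over teams whose anchors extend that of $c$ is $\lesssim\mu_c$. Therefore \eqref{eq:transfer} and \eqref{eq:out} give
\[
\Prob_1(\mathsf O^*\setminus\mathsf R)\lesssim\sum_c\mu_c\rho(O_c)+\Delta\lesssim d^2\Delta/r .
\]
Substituting into \eqref{eq:rest} gives $\E_\circ\Sigma_{\rm rest}-\E_1\Sigma_{\rm rest}\lesssim d^2\Delta$. This proves \eqref{eq:unif}.

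\paragraph{Step 5: from a uniform bound to an average.}
In general, let $\Delta_M^2=\E_\rho h_M^2\le2$. Split $\nu$ into $O(\log T)$ parts according to the least $i\ge0$ with $\Delta_M\le2^i\eta$. If part $i$ has weight $w_i>0$, its conditional action law is at most $\rho/w_i$. So \eqref{eq:unif} applies to it with $\Delta=2^i\eta/\sqrt{w_i}$. Its contribution is
\[
\lesssim d^2\sqrt{w_i}\,2^i\eta\le d^2\bigl(\eta+2(\E\Delta_M^2)^{1/2}\bigr).
\]
Summing over $i$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{The value of the one-step program.}
We show that there is $\Gamma\lesssim d^2$ such that, for every $q$,
\begin{equation}\label{eq:val}
\min_{\rho,q^+}\ \max_{z,\,D\in\Omega_z}\Xi_q\le2\lambda\Gamma^2B+\Gamma\eta+\frac1{\lambda T}.
\end{equation}
By the convex--concave minimax theorem, it suffices to meet this bound in expectation under each law $\nu$ of $(z,D)$. Let $\rho$ be the law of $x_z$. Let $\nu_x$ be the joint law of $z$ and $y=y_x(D(x))$. Write $P_x$ for the law of $y$, and $P_{x|z}$ for its law given $z$. Choose
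\[
q^+(\cdot\mid x,y)=(1-1/T)\,\nu_x(\cdot\mid y)+q/T .
\]
Since $(1-1/T)^{-1/2}\le1+1/T$,
\[
\E_{\nu_x}\sqrt{q(z)/q^+(z\mid x,y)}\le(1+1/T)\sum_{z,y}\sqrt{\nu_x(z,y)q(z)P_x(y)}\le1+\tfrac1T-\tfrac12H^2(\nu_x,q\otimes P_x).
\]
Let $\nu_\cZ$ be the law of $z$. Data processing gives $H(\nu_\cZ,q)\le H(\nu_x,q\otimes P_x)$. By the triangle inequality, $H(\nu_x,\nu_\cZ\otimes P_x)\le2H(\nu_x,q\otimes P_x)$. So the last term of \eqref{eq:xi} has mean at most $1/(\lambda T)-\mathsf I/(8\lambda)$, where
\[
\mathsf I=\sum_{z,x}\nu_\cZ(z)\rho(x)H^2(P_{x|z},P_x).
\]

The other terms have mean $\E[\bar Q(x_z)-Q_z(x_z)]$. Here $\bar Q$ is the expected loss under $\nu$, and $Q_z$ is the expected loss given $z$. Let $w_b$ be the probability that $x_z$ is in bin $b$. Let $\Delta_b^2$ be the mean of $H^2(P_{x_{z'}|z},P_{x_{z'}})$ over independent $z,z'$ conditioned on that bin. Then $\mathsf I\ge\sum_bw_b^2\Delta_b^2$.

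On the actions of bin $b$, the law of $D$ given such a $z$ is a $3\eta$-model. As the reference, take a hypothesis $z_0$ in the bin whose own mean over $z'$ is at most $\Delta_b^2$. The loss is a function of sales with values in $[-1,1]$, so $\E[\bar Q(x_z)-Q_{z_0}(x_z)\mid b]\le2\Delta_b$. By the triangle inequality, the mean squared Hellinger distance to the reference is at most $4\Delta_b^2$. Proposition~\ref{prop:dec} now gives
\[
\E[\bar Q(x_z)-Q_z(x_z)\mid b]\le\Gamma(\Delta_b+\eta),\qquad\Gamma\lesssim d^2 .
\]
Averaging over bins gives at most $\Gamma\sqrt{B\mathsf I}+\Gamma\eta$. Since $\Gamma\sqrt{B\mathsf I}-\mathsf I/(8\lambda)\le2\lambda\Gamma^2B$, this proves \eqref{eq:val}.

\paragraph{Summing over time.}
Let $\hat D_t=\lceil D_t\rceil$. By \eqref{eq:round}, CEBO updates with the sales generated by $\hat D_t$. Fix $z$. Let $g_t=\sqrt{q_t(z)/q_{t+1}(z)}$, and let $\bar g_t$ be its mean over $x_t\sim\rho_t$, given the past and $D_t$. The product $\prod_tg_t/\bar g_t$ has mean one, and $\prod_tg_t\ge|\cZ|^{-1/2}$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, every $z$ satisfies
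\[
\sum_t(\bar g_t-1)\ge\sum_t\log\bar g_t\ge-\tfrac32\log(2|\cZ|/\delta).
\]

Fix $x\in\cA$. On the bin of $x$, the function $\theta$ of Assumption~\ref{as:2} has coordinates of oscillation at most two. So there is a hypothesis $z$ with $x_z=x$ and $\hat D_t\in\Omega_z$ for all $t$. Sum \eqref{eq:val} for this $z$, and use Azuma's inequality to pass from $\rho_t$ to $x_t$. With probability at least $1-\delta$, every $x\in\cA$ satisfies
\[
\sum_t\bigl[\ell_{x_t}(\hat D_t(x_t))-\ell_x(\hat D_t(x))\bigr]\le2\lambda\Gamma^2BT+\Gamma\eta T+\frac{1+\frac32\log(2|\cZ|/\delta)}\lambda+\sqrt{2T\log(2/\delta)} .
\]
Rounding changes each loss by at most $n/T$. For fixed demand, the loss is $2$-Lipschitz in $I$ for the $\ell_1$ norm, by deleting excess flow. It is $1$-Lipschitz in $p$ for the sup norm, since total flow is at most one. So moving any action to the grid changes its loss by at most $(n+3)/T$. The choice of $\lambda$ and \eqref{eq:size} give the theorem. \qed

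\subsection{Proof of Corollary~\ref{cor:rates}}
For (i), take $B=1$ and $\eta=1/T$. For (ii), use cubic bins of side $w=T^{-1/(2\beta+k)}$, and let $\cV$ be the polynomials of degree less than $\beta$. Then $B=O(w^{-k})$, and Taylor's theorem gives $\eta=O(w^\beta)$. For (iii), use $w=T^{-1/(k+2)}$ and constant functions. Take $N_t$ to be the value of $D_t$ at one price of the bin, so that $\eta=Lw$. In each case, apply Theorem~\ref{thm:main} for large $T$. \qed

\subsection{Proofs of Proposition~\ref{prop:holder} and Theorem~\ref{thm:lower}}
Both proofs use a standard testing argument.

\begin{lemma}\label{lem:test}
Consider an i.i.d.\ null environment, $K\ge8$ i.i.d.\ alternatives, and disjoint action sets $\cA_1,\dots,\cA_K$. Suppose that under alternative $i$:
\begin{itemize}
\item every action outside $\cA_i$ has the null observation law and is suboptimal by at least $\varepsilon$;
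\item every action in $\cA_i$ has an observation law within squared Hellinger distance $K/(64T)$ of the null law.
\end{itemize}
Then every policy has expected pseudo-regret at least $\varepsilon T/4$ under some alternative.
\end{lemma}
\begin{proof}
Let $T_i$ count the plays in $\cA_i$. Choose $i$ such that $T_i$ has null mean at most $T/K$. With $T_0=\lfloor4T/K\rfloor$, the event $T_i\le T_0$ has null probability at least $3/4$.

Modify alternative $i$ so that it reverts to the null after $T_0$ plays in $\cA_i$. This does not change the probability of the event. By backward induction over rounds, the Hellinger affinity $1-H^2/2$ between the modified and null histories is at least $(1-K/(128T))^{T_0}\ge1-1/32$. Their total variation distance is thus at most $1/4$. So under alternative $i$, we have $T_i\le T_0\le T/2$ with probability at least $1/2$. \qed
\end{proof}

\subsubsection*{The H\"older construction.}
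Let $m=n=k$, $\cI=\{\1/k\}$, $\cP=[1/2,1]^k$, and $\gamma=0$. Set $C_{jj}=0$ and all other costs to $2$. Under the null, $kD_j(p)=1/(3p_j)+\xi_j$, where the $\xi_j$ are independent with density $4\cos^2(2\pi v)$ on $[-1/4,1/4]$. All demand is served, and expected profit is constant in $p$.

Split $\cP$ into $K=s^k$ cubes, where $s=\max\{8,\lceil T^{1/(2\beta+k)}\rceil\}$ and the ceiling is the usual one. Alternative $i$ adds to $kD_1$ a rescaled smooth non-negative bump supported in cube $i$, of height $\epsilon=c_2s^{-\beta}\le1/12$. The H\"older norms are bounded independently of $T$. Prices outside the cube are suboptimal by at least $\epsilon/(2k)$.

The derivative of the square root of the noise density has squared $L^2$ norm $4\pi^2$. So the squared Hellinger distance is at most $4\pi^2\epsilon^2$, which is at most $K/(64T)$ for small $c_2$. Lemma~\ref{lem:test} gives regret $\Omega(Ts^{-\beta})$ and proves Proposition~\ref{prop:holder}. \qed

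\subsubsection*{The exponential construction.}
Write $n=2k+1$, where $k\ge4$ is even. We describe quantities before dividing them by $2k$. The nodes are $1,\dots,2k$ and the classes are $0,1,\dots,2k$. Set $\gamma=0$, $C_{ii}=0$, $C_{i0}=1/4$, and all other costs to $2$. An inventory decision puts two units on each node of a set $S$ with $|S|=k$. The uniform price is $p\in[1/2,1]$, and
\[
D_i(p)=1+\xi_i+\frac{1-p}2\quad(1\le i\le2k),\qquad D_0(p)=\frac k2+\frac{1-p}2,\qquad\xi\in\{0,1\}^{2k}.
\]
Each stocked node serves its own class first and offers the rest to class $0$. So the observation at $(S,p)$ is a function of $\xi_S$. With $Y=\sum_{i\in S}\xi_i$, the profit at $p=1$ is
\[
\Pi_S=k+Y+\tfrac34\min\{k/2,\,k-Y\}.
\]
A lower price is never better. At least $k$ units are sold, so the price cut loses at least $k(1-p)$. By Lemma~\ref{lem:sub}(c), the extra demand gains at most $(k+1)(1-p)/2$.

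Under the null, $\xi$ is uniform. There are $K=\binom{2k}k$ alternatives, one for each $S$. Alternative $S$ has density $1+\varsigma\epsilon(-1)^Y$ with respect to the null, where $\epsilon=\min\{1,\sqrt{K/T}/8\}$ and the sign $\varsigma$ is chosen below. Every $\xi_i$ still has mean $1/2$. For $S'\ne S$, the vector $\xi_{S'}$ omits a coordinate of $S$ and is still uniform. At $S$, the squared Hellinger distance from the null is at most $\epsilon^2\le K/(64T)$.

The function $v\mapsto\min\{k/2,k-v\}$ has exactly one non-zero second difference, equal to $-1$ and centered at $k/2$. Summing by parts twice gives
\[
\bigl|\E_{\rm null}[(-1)^Y\Pi_S]\bigr|=\frac34\,2^{-k}\binom{k-2}{k/2-1}\ge\frac{3}{16\sqrt{2k}} .
\]
Choose $\varsigma$ so that the bias raises profit. Under alternative $S$, every action with another stocking set is then suboptimal by at least $3\epsilon/(16\sqrt{2k})$.

Apply Lemma~\ref{lem:test} and divide all quantities by $2k$. The expected pseudo-regret is $\Omega(k^{-3/2}\min\{T,\sqrt{KT}\})$. Since $K\ge4^k/(2\sqrt k)$, Theorem~\ref{thm:lower} follows. \qed

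\end{document}
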